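# Sharp Growth Conditions for Simplex-based Multinomial Logistic Regression with Diverging Numbers of Categories, Covariates and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** For multinomial logistic regression with $n$ observations, $d$ covariates and $k$ categories, Fu, Chen, Liu and Ye (2023) state asymptotic normality for a fixed number of contrasts when $d^2k^2/n\to0$. We consider a linear hypothesis with an arbitrary number $l$ of constraints on $s$ of the categories, under a fixed design and categories of comparable size. The Wald and likelihood ratio statistics are shown to be approximately $\chi^2_l$ when $d^2ks/(n\sqrt l)\to0$ and $dk\log n/n\to0$. For fixed $l$, these conditions also give asymptotic normality. In particular, for fixed $d$, the usual interval for a coefficient is valid for $k=o(n/\log n)$ instead of $k=o(\sqrt n)$. The order of the second condition is needed for the estimator to exist. At the boundary of the first condition we obtain a noncentral chi-square approximation, which shows that this condition is sharp for every admissible design with an intercept when $l=o(ds)$.

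**Key words and phrases:** Asymptotics; Diverging degrees of freedom; Multinomial logistic regression; Simplex coding; Wald test; Wilks' theorem.

## 1. Introduction

Multinomial logistic regression is the standard model for an unordered categorical response, and inference for it usually rests on the Wald or likelihood ratio statistic. With $d$ covariates and $k$ categories, the model has $d(k-1)$ parameters. Many hypotheses of interest grow with the model. For example, removing one covariate imposes $k-1$ constraints, and equating two categories imposes $d$ constraints.

Likelihood theory with a growing number $p$ of parameters has a long history. Morris (1975) and Haberman (1977) treated large frequency tables. For identically distributed observations from an exponential family, Portnoy (1988) obtained, under moment conditions, normality of linear functionals when $p^2/n\to0$ and Wilks' theorem for a simple hypothesis when $p^{3/2}/n\to0$. He and Shao (2000) and Lin et al. (2024) obtained related normality results for M- and Z-estimators. The latter also showed that the quadratic condition can be necessary, and relaxed it by jackknifing. He et al. (2021) found exact thresholds for Wilks' theorem in tests of normal means and covariances.

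For logistic models with Gaussian covariates and a fixed number of categories, Sur et al. (2019) and Tan and Bellec (2023) derived corrected tests for null covariates when $d$ is proportional to $n$. Chardon et al. (2026) gave finite-sample bounds for the binary likelihood ratio, and Li et al. (2025) studied one major class together with many rare classes.

The closest work is that of Fu et al. (2023), who introduced the simplex-based multinomial logistic regression (SMLR) model and let both $d$ and $k$ diverge. Their Theorem 3 and Corollary 5 state normality of the maximum likelihood estimator (MLE) and validity of the Wald test for a fixed number $l$ of contrasts, provided that $d^2k^2/n\to0$.

Our first aim is to weaken this condition and to remove the restriction on $l$. For a hypothesis involving $s\le k-1$ categories, we prove that both tests are valid when
$$\gamma_n:=\frac{d^2ks}{n\sqrt l}\to0\qquad\text{and}\qquad \frac{dk\log n}{n}\to0. \tag{1.1}$$
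Thus the required sample size decreases when the hypothesis involves fewer categories, and also when it has more constraints. The two rates of Portnoy (1988) appear as the endpoints $l=1$ and $l=d(k-1)$ of the case $s=k-1$. To our knowledge, the dependence on $s$ is new, and the dependence on $l$ is new even for binary logistic regression.

Our second aim is to show that (1.1) is sharp. We identify the law of the statistics when $\gamma_n$ is of order one, and deduce that the tests can then reject too often, whatever the design with an intercept. Our third aim is to give the correct order of the estimation error when $k$ diverges.

The proofs borrow several classical ideas. These are a fixed-point construction of the MLE (Aitchison and Silvey, 1958), approximate inversion of the information matrix by its diagonal (Simons and Yao, 1999), and the bias formula of Cox and Snell (1968). As in Portnoy (1988), we also exploit the fact that the cubic terms of a likelihood expansion are nearly centered. The additional ingredient is a bound on the nonlinear remainder that holds category by category.

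Section 2 reviews the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material that follows Section 5.

We write $\vec{\mathbf A}$ for the vectorization of a matrix, $\otimes$ for the Kronecker product, and $\preceq$ for the positive semi-definite order. The norm of a vector or a coefficient matrix is Euclidean. The quantities $d,k,s,l$ may all depend on $n$. Positive constants $c,C$ depend only on the constant $B$ in the assumptions.

## 2. Review of the SMLR Model

Let $\mathbf W=(\mathbf w_1,\dots,\mathbf w_k)\in\mathbb R^{(k-1)\times k}$ have columns $\mathbf w_1=(k-1)^{-1/2}\mathbf 1$ and
$$\mathbf w_j=-\frac{1+\sqrt k}{(k-1)^{3/2}}\mathbf 1+\sqrt{\frac k{k-1}}\,\mathbf e_{j-1},\qquad 2\le j\le k.$$
These are unit vectors with sum zero, and $\mathbf W\mathbf W^\top=\frac k{k-1}\mathbf I$. The design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)^\top\in\mathbb R^{n\times d}$ is deterministic. The responses are independent, with
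$$p_{ij}=P(y_i=j)=\frac{\exp(\mathbf x_i^\top\boldsymbol\beta_0\mathbf w_j)}{\sum_{j'}\exp(\mathbf x_i^\top\boldsymbol\beta_0\mathbf w_{j'})},\qquad \boldsymbol\beta_0\in\mathbb R^{d\times(k-1)}.$$

Let $\mathcal L$ be the log-likelihood and $\widehat{\boldsymbol\beta}$ its maximizer. The Fisher information is
$$\mathbf G=\sum_{i,j}p_{ij}\boldsymbol\xi_{ij}\boldsymbol\xi_{ij}^\top,\qquad \boldsymbol\xi_{ij}=\Big(\mathbf w_j-\sum_{j'}p_{ij'}\mathbf w_{j'}\Big)\otimes\mathbf x_i,$$
and $\widehat{\mathbf G}$ denotes the same matrix evaluated at $\widehat{\boldsymbol\beta}$.

Consider $H_0:\mathbf V^\top\vec{\boldsymbol\beta}=\boldsymbol\psi$, where $\mathbf V$ is deterministic and $\mathbf V^\top\mathbf V=\mathbf I_l$. We always assume that $\boldsymbol\beta_0$ satisfies $H_0$. With $\widehat{\boldsymbol\psi}=\mathbf V^\top\mathrm{vec}(\widehat{\boldsymbol\beta})$, the Wald and likelihood ratio statistics are
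$$T_1=(\widehat{\boldsymbol\psi}-\boldsymbol\psi)^\top(\mathbf V^\top\widehat{\mathbf G}^{-1}\mathbf V)^{-1}(\widehat{\boldsymbol\psi}-\boldsymbol\psi),\qquad T_2=2\Big\{\mathcal L(\widehat{\boldsymbol\beta})-\sup_{H_0}\mathcal L\Big\}.$$
They may be defined arbitrarily when the MLE does not exist.

**Definition 1.** The hypothesis *involves at most $s$ categories*, where $1\le s\le k-1$, if there is a set $S$ of $s$ categories such that $\mathbf V^\top\vec{\boldsymbol\beta}$ depends on $\boldsymbol\beta$ only through $\{\boldsymbol\beta\mathbf w_j:j\in S\}$.

Necessarily $l\le ds$. Every hypothesis involves at most $k-1$ categories, because any $k-1$ vertices span $\mathbb R^{k-1}$.

## 3. Theoretical Properties

### 3.1 Existence and Rate of Convergence

We assume the following for a constant $B\ge1$.

**Assumption 1.** $\max_i\|\mathbf x_i\|^2\le Bd$ and $B^{-1}\mathbf I\preceq\mathbf X^\top\mathbf X/n\preceq B\mathbf I$.

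**Assumption 2.** $\max_{i,j}p_{ij}\le B/k$ and $\mathbf G\succeq \{n/(Bk)\}\mathbf I$.

**Remark 1.** Assumption 1 follows from Assumptions 2 and 3 of Fu et al. (2023). Given Assumption 1, Assumption 2 holds, with a larger $B$, if $|\mathbf x_i^\top\boldsymbol\beta_0\mathbf w_j|\le R$ for a constant $R$. Indeed, $e^{-2R}\le kp_{ij}\le e^{2R}$ in that case, and so $\mathrm{Cov}(\mathbf w_{y_i})\succeq e^{-2R}(k-1)^{-1}\mathbf I$.

**Remark 2.** Assumption 2 replaces the bound $\mathbf G\succeq cn\mathbf I$, which is display (4.1) of Fu et al. (2023) and is required in their analysis. Since $\mathrm{tr}\,\mathbf G\le Bnd$, we always have $\lambda_{\min}(\mathbf G)\le Bn/(k-1)$. Their bound therefore forces $k$ to be bounded, and then implies Assumption 2. We do not use their compactness or Lipschitz assumptions.

**Theorem 1.** *Suppose Assumptions 1–2 hold and $dk(\sqrt d+\log n)/n\to0$. Then the MLE exists and is unique with probability tending to one, and $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(k\sqrt{d/n})$. If $dk\to\infty$, then also $P(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|\ge ck\sqrt{d/n})\to1$.*

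The condition $dk\log n/n\to0$ is equivalent to $dk\log(dk)/n\to0$. The next proposition shows that its order cannot be lowered.

**Proposition 1.** *Let $\boldsymbol\beta_0=\mathbf 0$, and let the design repeat each row of a $d\times d$ Hadamard matrix $n/d$ times, with $d=1$ allowed. If $n\le\frac14dk\log(dk)$, then the probability that the MLE exists tends to zero.*

These two results amend Theorem 2 of Fu et al. (2023), which states existence under $dk=o(n)$ and the rate $\sqrt{dk/n}$. The average squared errors in their Table 1 are close to $25k/n$, in agreement with the rate in Theorem 1.

### 3.2 Asymptotic Distributions

Our main result is the following.

**Theorem 2.** *Suppose Assumptions 1–2 hold, $H_0$ involves at most $s$ categories, and (1.1) holds. Then, for $T=T_1$ and for $T=T_2$,*
$$\sup_x|P(T\le x)-P(\chi^2_l\le x)|\to0. \tag{3.1}$$
*If $l$ is fixed, then in addition*
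$$(\mathbf V^\top\mathbf G^{-1}\mathbf V)^{-1/2}(\widehat{\boldsymbol\psi}-\boldsymbol\psi)\to\mathcal N(\mathbf 0,\mathbf I_l)\quad\text{in distribution},$$
*and the same is true with $\widehat{\mathbf G}$ in place of $\mathbf G$.*

When $s=k-1$, the first condition in (1.1) gives $(dk)^{3/2}/n\to0$, and hence implies the second.

**Corollary 1.** *Under Assumptions 1–2, the conclusions of Theorem 2 hold for every $\mathbf V$ if $d^2k^2/(n\sqrt l)\to0$.*

For fixed $l$, this is the growth condition of Fu et al. (2023). Our condition on $\gamma_n$ is weaker than theirs by the factor $k\sqrt l/s$.

### 3.3 Sharpness

Define the first-order bias of the MLE and the associated noncentrality by
$$\mathbf b=-\frac12\mathbf G^{-1}\sum_{i,j}p_{ij}(\boldsymbol\xi_{ij}^\top\mathbf G^{-1}\boldsymbol\xi_{ij})\boldsymbol\xi_{ij},\qquad \lambda_n=\mathbf b^\top\mathbf V(\mathbf V^\top\mathbf G^{-1}\mathbf V)^{-1}\mathbf V^\top\mathbf b.$$
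We now work in the range
$$dk(\sqrt{ds}+\log n)/n\to0. \tag{3.2}$$
This range contains (1.1), because $dk\sqrt{ds}/n=\gamma_n\sqrt{l/(ds)}\le\gamma_n$.

**Theorem 3.** *Suppose Assumptions 1–2 and (3.2) hold, and $H_0$ involves at most $s$ categories. Then $\lambda_n\le C\gamma_n\sqrt l$. If $\gamma_n=O(1)$, then (3.1) holds for both statistics with $\chi^2_l$ replaced by the noncentral variable $\chi_l^2(\lambda_n)$.*

The bound on $\lambda_n$ is attained for every design with an intercept.

**Theorem 4.** *Let the design satisfy Assumption 1 and contain an intercept. Let $s\le k-1$ and $l\le ds$, and suppose (3.2) holds. Then there are a parameter $\boldsymbol\beta_0$ with $\max_{i,j}|\mathbf x_i^\top\boldsymbol\beta_0\mathbf w_j|\le\log2$, and a true hypothesis with $l$ constraints involving at most $s$ categories, such that*
$$\lambda_n\ge\tfrac3{128}\gamma_n\sqrt l.$$
*If $\liminf\gamma_n>0$, the rejection probability of either test at nominal level $\alpha\in(0,1)$ has limit inferior greater than $\alpha$. If $\gamma_n\to\infty$, it tends to one.*

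Within (3.2), therefore, the tests are valid for all such parameters and hypotheses if and only if $\gamma_n\to0$. Given $dk\log n/n\to0$, this range includes the boundary $\gamma_n\asymp1$ whenever $l=o(ds)$.

## 4. Examples

Table 1 specializes Theorem 2 to four common problems. For the first row, note that $\mathbf e_j$ is a combination of $\mathbf w_1$ and $\mathbf w_{j+1}$, so that an entry of $\boldsymbol\beta$ involves at most two categories.

**Table 1:** Growth conditions for common inference problems.

| Problem | $s$ | $l$ | Fu et al. (2023) | Theorem 2 |
|---|---|---|---|---|
| One entry of $\boldsymbol\beta$ | $\le2$ | $1$ | $n\gg d^2k^2$ | $n\gg k(d^2+d\log k)$ |
| Two categories have equal coefficients | $\le2$ | $d$ | fixed $d$, $n\gg k^2$ | $n\gg k(d^{3/2}+d\log k)$ |
| One covariate has no effect | $k-1$ | $k-1$ | fixed $k$, $n\gg d^2$ | $n\gg d^2k^{3/2}$ |
| Confidence region for $\boldsymbol\beta$ | $k-1$ | $d(k-1)$ | fixed $d$ and $k$ | $n\gg(dk)^{3/2}$ |

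The third row is the test that Fu et al. (2023) apply to their election data. For fixed $d$, it is now justified for $k=o(n^{2/3})$.

## 5. Conclusion

We have shown that the ratio $d^2ks/(n\sqrt l)$ governs classical likelihood inference in the SMLR model, once the sample is large enough for the MLE to exist. The test statistics are invariant under linear reparametrization, so the results apply also to the reference-based and sum-to-zero models.

Two limitations remain. Assumption 2 excludes strongly unbalanced categories. In addition, Theorem 4 does not reach the boundary $\gamma_n\asymp1$ in the extreme case $l\asymp ds$, although it allows $l/(ds)$ to tend to zero arbitrarily slowly.

## Supplementary Material

### S1. Preliminary Lemmas

Put $m=n/k$ and $h=d/m$. Throughout this section, Assumptions 1–2 hold and $h\log n\to0$.

We work with $n\times k$ arrays, on which products and functions act entrywise. Define
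$$\langle f,g\rangle=\sum_{i,j}p_{ij}f_{ij}g_{ij},\qquad \|f\|^2=\langle f,f\rangle,\qquad \widetilde g_{ij}=\sum_{j'}p_{ij'}g_{ij'},$$
so that $\|\widetilde g\|\le\|g\|$. Let $\|g\|_\infty=\max_{i,j}|g_{ij}|$. For the $j$th column, put
$$|g_j|_q=\Big(\frac1n\sum_i|g_{ij}|^q\Big)^{1/q},\qquad [g]_j=|g_j|_2+d^{-1/2}\max_i|g_{ij}|.$$
Note that $|g_j|_4^2\le\sqrt d\,[g]_j^2$. Writing $\mathrm{av}$ for an average over categories, the assumptions give
$$\Big\|\sum_ip_{ij}g_{ij}\mathbf x_i\Big\|\le Cm|g_j|_2,\qquad |\widetilde g_j|_2\le B\,\mathrm{av}_{j'}|g_{j'}|_2. \tag{S.1}$$

For $\mathbf a=(\mathbf a_1,\dots,\mathbf a_k)\in\mathbb R^{d\times k}$, let $D\mathbf a=\mathbf X\mathbf a-\widetilde{\mathbf X\mathbf a}$. Its adjoint is $(D^*g)_j=\sum_ip_{ij}(g-\widetilde g)_{ij}\mathbf x_i$. Let $\mathcal H$ be the range of $D$.

We identify $\boldsymbol\beta$ with $f=D\{(\boldsymbol\beta-\boldsymbol\beta_0)\mathbf W\}\in\mathcal H$. Then $f_{ij}=\boldsymbol\xi_{ij}^\top(\vec{\boldsymbol\beta}-\vec{\boldsymbol\beta}_0)$ and $\|f\|=\|\mathbf G^{1/2}(\vec{\boldsymbol\beta}-\vec{\boldsymbol\beta}_0)\|$. Call $\mathbf a$ centered if $\sum_j\mathbf a_j=\mathbf 0$. Centering does not change $D\mathbf a$, and the assumptions give
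$$cm\|\mathbf a\|^2\le\|D\mathbf a\|^2\le Cm\|\mathbf a\|^2\qquad\text{for centered }\mathbf a. \tag{S.2}$$

The hypothesis $H_0$ corresponds to a subspace $\mathcal H_0\subset\mathcal H$. Let $\mathcal V$ be its orthogonal complement in $\mathcal H$, which has dimension $l$. Let $\mathsf P$ and $\Pi$ be the orthogonal projections onto $\mathcal H$ and $\mathcal V$. Finally, let $\omega$ be the array whose $j$th column equals $\omega_j=1$ for $j\in S$ and $\omega_j=s/k$ otherwise.

**Lemma S1.**

*(a) For $f\in\mathcal H$, $[f]_j\le C\|f\|/\sqrt m$. In particular, $\|f\|_\infty\le C\sqrt h\|f\|$.*

*(b) For any array $g$, $[\mathsf Pg]_j\le C(|g_j|_2+\mathrm{av}_{j'}|g_{j'}|_2)$.*

*(c) For $f\in\mathcal V$, $|f_{ij}|\le C\omega_j\sqrt h\|f\|$ and $\langle f^2,1/\omega\rangle\le C\|f\|^2$.*

*Proof.* Let $f=D\mathbf a$ with $\mathbf a$ centered, and put $\mathbf t=D^*f$ and $\bar t=\mathrm{av}_j\|\mathbf t_j\|$. We first show that
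$$[f]_j\le C(\|\mathbf t_j\|+\bar t)/m. \tag{S.3}$$

Write $(D^*D\mathbf a)_j=\mathbf H_j\mathbf a_j-(J\mathbf a)_j$, where
$$\mathbf H_j=\sum_ip_{ij}\mathbf x_i\mathbf x_i^\top,\qquad (J\mathbf a)_j=\sum_ip_{ij}(\widetilde{\mathbf X\mathbf a})_{ij}\mathbf x_i.$$
By (S.1), $\|(J\mathbf a')_j\|\le Cm\,\mathrm{av}_{j'}\|\mathbf a'_{j'}\|$ for every $\mathbf a'$. If $\mathbf a'$ has $j$th column $\mathbf u$ and all other columns zero, then (S.2) gives $\mathbf u^\top\mathbf H_j\mathbf u\ge\|D\mathbf a'\|^2\ge cm(1-1/k)\|\mathbf u\|^2$. Hence $\mathbf H_j\succeq cm\mathbf I$.

Set $\mathbf a_j^0=\mathbf H_j^{-1}\mathbf t_j$, so that $\mathrm{av}_j\|\mathbf a^0_j\|\le C\bar t/m$. Let $\mathbf a^1$ be the centered version of $\mathbf a-\mathbf a^0$. Then $D^*D\mathbf a^1=J\mathbf a^0$, whose columns have norm at most $C\bar t$. By (S.2),
$$\mathrm{av}_j\|\mathbf a_j^1\|\le k^{-1/2}\|\mathbf a^1\|\le C\bar t/m.$$
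Since $\mathbf a$ is the sum of $\mathbf a^1$ and the centered version of $\mathbf a^0$, we get $\mathrm{av}_j\|\mathbf a_j\|\le C\bar t/m$. The equation $\mathbf H_j\mathbf a_j=\mathbf t_j+(J\mathbf a)_j$ now yields $\|\mathbf a_j\|\le C(\|\mathbf t_j\|+\bar t)/m$. This proves (S.3), because $[D\mathbf a]_j\le C(\|\mathbf a_j\|+\mathrm{av}_{j'}\|\mathbf a_{j'}\|)$.

Part (a) follows from (S.3) and $\|\mathbf t\|\le C\sqrt m\|f\|$. Part (b) follows from (S.3), (S.1) and $D^*\mathsf Pg=D^*g$.

For (c), the columns with $\omega_j\ge1/2$ are covered by (a) and contribute at most $2\|f\|^2$ to $\langle f^2,1/\omega\rangle$. It remains to treat $j\notin S$ when $s<k/2$. Every centered $\mathbf a'$ that vanishes on $S$ has $D\mathbf a'\in\mathcal H_0$, and is therefore orthogonal to $\mathbf t$. Thus the columns $\mathbf t_j$, $j\notin S$, are all equal. As $\sum_j\mathbf t_j=\mathbf 0$, for $j\notin S$ we obtain
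$$\|\mathbf t_j\|+\bar t\le\frac4k\sum_{j'\in S}\|\mathbf t_{j'}\|\le \frac{C\sqrt{sm}}k\|f\|,\qquad\text{so}\qquad [f]_j\le \frac{C\sqrt s}{k\sqrt m}\|f\|.$$
The first claim follows because $\sqrt s\le s$. The second follows because these columns contribute at most $(k/s)Bm\sum_{j\notin S}[f]_j^2\le C\|f\|^2$. ∎

Define $\|g\|_*^2=\langle\omega,g^2\rangle$. Lemma S1(c), the Cauchy–Schwarz inequality and the bound $\widetilde\omega\le Cs/k\le C\omega$ give
$$\|g\|_*\le\|g\|,\qquad \|\Pi g\|\le C\|g\|_*,\qquad \|\widetilde g\|_*\le C\|g\|_*,\qquad \langle\omega,1\rangle\le Cms. \tag{S.4}$$

Next, define $\zeta_i\in\mathcal H$ by $\langle\zeta_i,f\rangle=f_{iy_i}$ for all $f\in\mathcal H$, and put
$$z=\sum_i\zeta_i,\qquad v=\Pi z.$$
The $\zeta_i$ are independent with mean zero, and $\|\zeta_i\|^2\le Ch$ by Lemma S1(a). Their covariance operators $\Sigma_i$ sum to the identity $I$ of $\mathcal H$.

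Take an orthonormal basis $(E_a)$ of $\mathcal H$ whose first $l$ elements span $\mathcal V$. The entrywise variances of $z$ and $v$ are $\kappa=\sum_aE_a^2$ and $\nu=\sum_{a\le l}E_a^2$. By Lemma S1,
$$\kappa\le Ch,\qquad \nu\le Ch\omega^2,\qquad \langle\nu,1\rangle=l,\qquad \langle\nu,1/\omega\rangle\le Cl. \tag{S.5}$$

**Lemma S2.**

*(a) $\|z\|_\infty+\|v/\omega\|_\infty=o_p(1)$ and $E(z_{ij}^4+v_{ij}^4)\le Ch^2$. Moreover, $\Xi^2:=\langle v^2(z^2+v^2),1/\omega\rangle=O_p(lh)$.*

*(b) $\sqrt d\max_j|z_j|_4^2=O_p(h\sqrt d+h\log n)$.*

*(c) $\|\Pi(z^2-\kappa)\|^2=O_p(lh)$. Each of $\langle v,z^2-\kappa\rangle$, $\langle v^2,z\rangle$ and $\langle v^2,v\rangle$ is $O_p(\sqrt{lh}+lh)$.*

*(d) For fixed $l$, the coordinates of $v$ in an orthonormal basis of $\mathcal V$ converge in distribution to $\mathcal N(\mathbf 0,\mathbf I_l)$. If $l\to\infty$, then $(\|v\|^2-l)/\sqrt{2l}$ converges in distribution to $\mathcal N(0,1)$.*

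*Proof.* (a) For deterministic $f\in\mathcal H$, the sum $\langle z,f\rangle$ has variance $\|f\|^2$, and its terms are bounded by $C\sqrt h\|f\|$. Therefore $E\langle z,f\rangle^4\le C\|f\|^4$. By Bernstein's inequality, $|\langle z,f\rangle|\le C\|f\|\sqrt{\log n}$ with probability at least $1-n^{-3}$.

The entries $z_{ij}$ and $v_{ij}$ have this form, with $\|f\|^2=\kappa_{ij}$ and $\nu_{ij}$ respectively. A union bound and (S.5) give the first two claims. Also $E\{v_{ij}^2(z_{ij}^2+v_{ij}^2)\}\le Ch\nu_{ij}$, so $E\,\Xi^2\le Clh$.

(b) We use Talagrand's inequality in the following form (Klein and Rio, 2005). Let $Z\ge0$ be a countable supremum of sums of centered functions of the same independent observations. If all terms are bounded by $K$ and all sums have variance at most $\sigma^2$, then $Z\le C(EZ+\sigma\sqrt x+Kx)$ with probability at least $1-e^{-x}$.

By Lemma S1(a), the seminorm $f\mapsto|f_j|_4$ on $\mathcal H$ is at most $\sigma\|f\|$, with $\sigma=Cd^{1/4}m^{-1/2}$. By duality, $|z_j|_4$ is a supremum of variables $\langle z,f\rangle$ with $\|f\|\le\sigma$. Take $K=C\sigma\sqrt h$ and $x=2\log n$, and note that $E|z_j|_4\le C\sqrt h$. A union bound gives $\max_j|z_j|_4\le C(\sqrt h+\sigma\sqrt{\log n})$ with probability tending to one, which proves (b).

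(c) Consider the trilinear form $A(f,g,u)=\langle(\Pi f)(A_2g),A_3u\rangle$ on $\mathcal H$, where $A_2,A_3\in\{I,\Pi\}$. Norms of multilinear forms are Hilbert–Schmidt norms. By Bessel's inequality,
$$\|A\|^2\le\sum_{a\le l}\sum_{a'}\|E_aE_{a'}\|^2=\langle\nu,\kappa\rangle\le Clh.$$
For a symmetric bilinear form $M$,
$$\mathrm{Var}\,M(z,z)\le2\|M\|^2+\sum_iE\,M(\zeta_i,\zeta_i)^2\le(2+Ch)\|M\|^2.$$
Apply this to $M=A(E_a,\cdot,\cdot)$ with $A_2=A_3=I$, and sum over $a\le l$. This gives the first claim.

For the cubic terms, let $\bar A$ be the symmetrization of $A$, so that $\|\bar A\|\le\|A\|$. Then
$$\begin{aligned}A(z,z,z)-3\bar A(I\otimes z)={}&\sum_{i,i',i''\text{ distinct}}\bar A(\zeta_i,\zeta_{i'},\zeta_{i''})+3\sum_{i\ne i'}\bar A\{(\zeta_i\otimes\zeta_i-\Sigma_i)\otimes\zeta_{i'}\}\\&+\sum_i\{\bar A(\zeta_i,\zeta_i,\zeta_i)-3\bar A(\Sigma_i\otimes\zeta_i)\}.\end{aligned}$$
In each of the first two sums, terms with different index sets are orthogonal. Their second moments are thus at most $6\|A\|^2$ and $C\sum_iE\|\bar A(\zeta_i,\zeta_i,\cdot)\|^2\le Ch\|A\|^2$, respectively.

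The third sum has independent terms bounded by $Ch\|\bar A(\cdot,\cdot,\zeta_i)\|$, so its variance is at most $Ch^2\|A\|^2$. Its mean is bounded in absolute value by
$$\sum_iE|A(\Pi\zeta_i,\zeta_i,\zeta_i)|\le C\sqrt h\sum_iE\{\|\Pi\zeta_i\|\,\|A(\cdot,\cdot,\zeta_i)\|\}\le C\sqrt{lh}\,\|A\|\le Clh.$$

It remains to identify $3\bar A(I\otimes z)$. If $A_2=A_3=I$, it equals $\langle\kappa,v\rangle+2\langle\nu,z\rangle$. Otherwise it is a sum of three terms, each equal to $\langle\nu,z\rangle$ or $\langle\nu,v\rangle$. These two variables have second moment at most $\|\nu\|^2\le Clh$, which proves (c).

(d) For fixed $l$, Lindeberg's theorem applies because $\|\zeta_i\|^2\le Ch\to0$.

For $l\to\infty$, replace the $\Pi\zeta_i$ one at a time by independent Gaussian vectors with the same means and covariances. Let $F(u)=\vartheta\{(\|u\|^2-l)/\sqrt l\}$, where $\vartheta$ and its first three derivatives are bounded by one. Then
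$$\Big|\frac{\mathrm d^3}{\mathrm dt^3}F(u+tg)\Big|\le\frac Cl\big\{|\langle u+tg,g\rangle|^3+|\langle u+tg,g\rangle|\,\|g\|^2\big\}.$$
At step $i$, $g$ is $\Pi\zeta_i$ or its replacement, and $u$ is the sum of the other terms. As in (a), $E(|\langle u,g\rangle|^3\mid g)\le C\|g\|^3$. The Taylor terms up to second order have matching expectations, and the remainder is at most
$$Cl^{-1}E(\|g\|^3+\|g\|^6)\le Cl^{-1}\sqrt h\,E\|\Pi\zeta_i\|^2.$$
The total error is at most $C\sqrt h\to0$. The Gaussian sum has squared norm $\chi_l^2$, and the claim follows. ∎

We now turn to the likelihood. For $f\in\mathcal H$, put $\Lambda(f)=\log\widetilde{e^f}$ and $\delta(f)=f-\Lambda(f)$. The probabilities at $f$ are $p_{ij}e^{\delta(f)_{ij}}$. Let $\phi(x)=e^x-1-x$. Since $\mathsf P$ annihilates arrays that are constant along rows,
$$\nabla\mathcal L(f)=z-\mathsf Pe^{\delta(f)}=z-f-\mathsf P\phi(\delta(f)). \tag{S.6}$$
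If $\|f\|_\infty\le1$, then $\widetilde f=0$ and $e^x\le1+x+x^2$ for $|x|\le1$ give
$$0\le\Lambda(f)\le\widetilde{f^2}\le1,\qquad \delta(f)^2+\phi(\delta(f))\le C(f^2+\widetilde{f^2}). \tag{S.7}$$

**Lemma S3.** *Suppose also that $h\sqrt d\to0$. Put $\rho_j=|z_j|_4^2+\mathrm{av}_{j'}|z_{j'}|_4^2$. With probability tending to one, the MLE exists, is unique, and equals $\widehat f=z+r$, where*
$$r=-\mathsf P\phi(\delta(\widehat f)),\qquad [r]_j\le C\rho_j\quad\text{for all }j.$$
*Moreover, $E\rho_j^2\le Ch^2$ and $\|r\|_\infty=o_p(1)$.*

*Proof.* For a constant $M$, consider the compact convex set
$$\mathcal K=\{r\in\mathcal H:[r]_j\le M\rho_j\text{ for all }j\}.$$
By Lemma S2, $E\rho_j^2\le Ch^2$ and $\|z\|_\infty+\sqrt d\max_j\rho_j=o_p(1)$. Hence, with probability tending to one, every $r\in\mathcal K$ satisfies $\|z+r\|_\infty\le1$ and $|r_j|_4^2\le M^2\sqrt d\rho_j^2\le\rho_j$.

For $f=z+r$, we then have $|(f^2)_j|_2\le4\rho_j$. Combining (S.7), (S.1) and Lemma S1(b), and using $\mathrm{av}_{j'}\rho_{j'}\le2\rho_j$, gives $[\mathsf P\phi(\delta(f))]_j\le C_1\rho_j$, where $C_1$ does not depend on $M$.

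Choose $M=C_1$. The continuous map $r\mapsto-\mathsf P\phi(\delta(z+r))$ sends $\mathcal K$ into itself, and so has a fixed point by Brouwer's theorem. By (S.6) and strict concavity, $z+r$ is the unique maximizer. Finally, $\|r\|_\infty\le M\sqrt d\max_j\rho_j=o_p(1)$. ∎

The last lemma is the main expansion. Put
$$\Gamma^2=msh^2=\gamma_n\sqrt l,\qquad L=\sqrt l+\Gamma^2,\qquad b=-\tfrac12\Pi\kappa.$$
Since $\kappa_{ij}=\boldsymbol\xi_{ij}^\top\mathbf G^{-1}\boldsymbol\xi_{ij}$, the vector $\mathbf b$ of Section 3.3 corresponds to $-\frac12\mathsf P\kappa$. Thus $\lambda_n=\|b\|^2$, and $\|b\|\le C\|\kappa\|_*\le C\Gamma$ by (S.4) and (S.5).

**Lemma S4.** *Under (3.2), $\|\Pi r\|=O_p(\Gamma)$, and both $T_1$ and $T_2$ equal $\|v+b\|^2+o_p(L)$.*

*Proof.* By (3.2), $\varepsilon:=\Gamma\sqrt h=h\sqrt{ds}\to0$. Since $l\le ds$,
$$\sqrt{lh}+lh+\Gamma\sqrt{lh}=o(\sqrt l),\qquad Lh\le\varepsilon+\varepsilon^2\to0. \tag{S.8}$$

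*Step 1: basic bounds.* Write $q=\Pi r$ and $u_0=\Pi\widehat f=v+q$. For $0\le t\le1$, let $f_t=\widehat f-tu_0$. All bounds below are uniform in $t$.

By Lemma S3, $\|r\|_*^2\le Cm\sum_j\omega_j\rho_j^2$, and the right side has mean at most $C\Gamma^2$. Together with (S.4) and Lemma S2(a), this gives
$$\|r\|_*+\|q\|+\|z^2\|_*+\|v^2\|_*=O_p(\Gamma).$$
Also $\|q\|_\infty\le C\sqrt h\|q\|=O_p(\varepsilon)$. Consequently,
$$\|f_t\|_\infty=o_p(1),\qquad \|f_t^2+\widetilde{f_t^2}\|_*=O_p(\Gamma). \tag{S.9}$$
For any random array $g$ with $\|g\|_*=O_p(\Gamma)$, the Cauchy–Schwarz inequality, Lemma S2(a) and (S.8) give
$$\langle|v|(|z|+|v|),|g|\rangle\le\sqrt2\,\Xi\,\|g\|_*=o_p(L). \tag{S.10}$$

*Step 2: the norm of $u_0$.* Put $\tau=\delta(\widehat f)-z=r-\Lambda(\widehat f)$. By (S.7) and (S.9), $\|\tau\|_*=O_p(\Gamma)$ and $\|\tau\|_\infty=o_p(1)$. The array $\eta=\phi(z+\tau)-z^2/2$ satisfies $|\eta|\le C(|z|^3+|z||\tau|+\tau^2)$. Therefore $\|\eta\|_*=o_p(\Gamma)$, and by (S.10) and Lemma S2(a),
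$$|\langle v,\eta\rangle|\le C\langle|vz|,z^2+|\tau|\rangle+C\|v/\omega\|_\infty\|\tau\|_*^2=o_p(L).$$

By Lemma S3, $q-b=-\frac12\Pi(z^2-\kappa)-\Pi\eta$. Lemma S2(c), (S.4) and (S.8) now give $\|q-b\|^2=o_p(L)$ and $\langle v,q-b\rangle=o_p(L)$. Since $\|b\|^2\le CL$,
$$\|u_0\|^2=\|v+b\|^2+o_p(L). \tag{S.11}$$

*Step 3: the estimated information.* The negative Hessian of $\mathcal L$ at $f$ is the form
$$Q_f(u,g)=\langle e^\delta u,g\rangle-\langle\widetilde{e^\delta u},\widetilde{e^\delta g}\rangle,\qquad \delta=\delta(f),\quad u,g\in\mathcal H.$$
Here $Q_f(u,u)$ is the sum of the row variances of $u$ under the probabilities at $f$. A variance is a minimum of mean squared deviations, so
$$e^{-\|\delta\|_\infty}\|u\|^2\le Q_f(u,u)\le e^{\|\delta\|_\infty}\|u\|^2. \tag{S.12}$$

Suppose $\|f\|_\infty\le1$, and put $\Theta=\langle f^2+\widetilde{f^2},u^2\rangle$. Since $\widetilde u=0$, (S.7) gives $\|\widetilde{e^\delta u}\|\le\|(e^\delta-1)u\|\le C\sqrt\Theta$. Using also $e^\delta=1+f-\Lambda(f)+\phi(\delta)$, we obtain
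$$|Q_f(u,g)-\langle u,g\rangle|\le C\sqrt\Theta\,\|g\|,\qquad \big|Q_f(u,u)-\|u\|^2-\langle f,u^2\rangle\big|\le C\Theta. \tag{S.13}$$

Take $f=f_t$ and $u=u_0$. By (S.9) and (S.10),
$$\Theta\le2\langle f_t^2+\widetilde{f_t^2},v^2\rangle+4\|f_t\|_\infty^2\|q\|^2=o_p(L).$$
Moreover,
$$\langle f_t,u_0^2\rangle=\langle z-tv,v^2\rangle+\langle r-tq,v^2\rangle+2\langle f_tv,q\rangle+\langle f_t,q^2\rangle=o_p(L).$$
The first term is controlled by Lemma S2(c) and the second by (S.10). For the last two, use $\|f_tv\|^2=o_p(L)$, $\|q\|^2=O_p(L)$ and $\|f_t\|_\infty=o_p(1)$. As $u_0\perp\mathcal H_0$, (S.13) yields
$$Q_{f_t}(u_0,u_0)=\|u_0\|^2+o_p(L),\qquad \sup_{g\in\mathcal H_0,\ \|g\|\le1}|Q_{f_t}(u_0,g)|=o_p(\sqrt L). \tag{S.14}$$

*Step 4: the nuisance parameters.* For $a=1,2$, we have $T_a=\min_{g\in\mathcal H_0}\Psi_a(u_0+g)$, where
$$\Psi_1(u)=Q_{\widehat f}(u,u),\qquad \Psi_2(u)=2\{\mathcal L(\widehat f)-\mathcal L(\widehat f-u)\}=2\int_0^1(1-t)Q_{\widehat f-tu}(u,u)\,\mathrm dt.$$
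Both functions are convex. Their derivatives at $u_0$ in the direction $g$ are $2Q_{f_0}(u_0,g)$ and $2\int_0^1Q_{f_t}(u_0,g)\,\mathrm dt$. By (S.14), $\Psi_a(u_0)=\|u_0\|^2+o_p(L)$, and the gradient along $\mathcal H_0$ has norm $\Delta=o_p(\sqrt L)$.

On the ball $\{g\in\mathcal H_0:\|g\|\le c/\sqrt h\}$, with $c$ small, Lemma S1(a) and (S.9) give $\|\widehat f-u_0-g\|_\infty\le1$ with probability tending to one. By (S.12), on this ball,
$$\Psi_a(u_0+g)\ge\Psi_a(u_0)-\Delta\|g\|+e^{-2}\|g\|^2.$$
Since $\Delta^2h=o_p(1)$ by (S.8), the right side exceeds $\Psi_a(u_0)$ on the boundary. By convexity, the minimum over $\mathcal H_0$ is attained in the ball. Hence $0\le\Psi_a(u_0)-T_a\le e^2\Delta^2/4=o_p(L)$. Combining this with (S.11) completes the proof. ∎

### S2. Proofs of the Main Results

**Proof of Theorem 1.** Lemma S3 gives existence and uniqueness, and $\|r\|^2\le Cm\sum_j\rho_j^2=O_p(dkh)=o_p(dk)$. Also $E\|z\|^2=d(k-1)$. If $dk\to\infty$, Lemma S2(d) with $\mathcal V=\mathcal H$ gives $\|z\|^2=d(k-1)\{1+o_p(1)\}$. Both rate claims follow, since $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\asymp\|z+r\|^2/m$ by (S.2). ∎

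**Proof of Proposition 1.** Form the $d\times k$ table of counts by design row and category. The Hadamard matrix is invertible, so the likelihood equations force the fitted table to equal the observed one. Thus the MLE does not exist if a cell is empty.

Each cell is empty with probability $(1-1/k)^{n/d}\ge e^{-2n/(dk)}\ge(dk)^{-1/2}$. These events are independent across rows, and are negatively correlated within a row because $1-2/k\le(1-1/k)^2$. The number of empty cells therefore has mean at least $\sqrt{dk}\to\infty$ and variance at most its mean. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 2.** Condition (1.1) implies (3.2) and $\Gamma^2=o(\sqrt l)$. Since $\|b\|\le C\Gamma$ and $E\langle v,b\rangle^2=\|b\|^2$, Lemma S4 gives $T=\|v\|^2+o_p(\sqrt l)$. Every subsequence has a further subsequence on which $l$ is constant or tends to infinity. In both cases Lemma S2(d) gives a continuous limit law, shared by the correspondingly normalized $\chi_l^2$. Pólya's theorem then yields (3.1).

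For fixed $l$, the vector $(\mathbf V^\top\mathbf G^{-1}\mathbf V)^{-1/2}(\widehat{\boldsymbol\psi}-\boldsymbol\psi)$ consists of the coordinates of $\Pi\widehat f=v+\Pi r$ in an orthonormal basis of $\mathcal V$. Since $\|\Pi r\|=O_p(\Gamma)=o_p(1)$, Lemma S2(d) gives the normal limit.

Finally, (S.12) and $\|\widehat f\|_\infty=o_p(1)$ show that $\mathbf G^{-1/2}\widehat{\mathbf G}\mathbf G^{-1/2}-\mathbf I$ tends to zero in probability in spectral norm. The eigenvalues of $\mathbf G/m$ lie in $[c,C]$, so $\mathbf G$ can be replaced by $\widehat{\mathbf G}$. ∎

**Proof of Theorem 3.** We have already shown that $\lambda_n=\|b\|^2\le C\Gamma^2=C\gamma_n\sqrt l$. If $\gamma_n=O(1)$, Lemma S4 gives $T=\|v+b\|^2+o_p(\sqrt l)$. We again pass to subsequences.

If $l$ is constant, we may assume that the coordinates of $b$ converge, and Lemma S2(d) applies directly. If $l\to\infty$, then $\langle v,b\rangle=O_p(l^{1/4})$, so $(T-l-\lambda_n)/\sqrt{2l}\to\mathcal N(0,1)$. The same limit holds for $\chi^2_l(\lambda_n)$ in place of $T$. Pólya's theorem completes the proof. ∎

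**Proof of Theorem 4.** Let $s'=\lceil s/2\rceil$, so that $s/2\le s'\le k/2$. Set all slopes to zero, and choose the intercepts so that $p_{ij}=\pi_j$, where
$$\pi_j=\frac1{2k-s'}\quad(j\le s'),\qquad \pi_j=\frac2{2k-s'}\quad(j>s').$$
Then $|\mathbf x_i^\top\boldsymbol\beta_0\mathbf w_j|\le\log2$, and Assumption 2 holds by Remark 1.

Let $\bar{\mathbf x}=n^{-1}\sum_i\mathbf x_i$. Let $H_0$ fix $\sum_{j\le s'}\bar{\mathbf x}^\top\boldsymbol\beta\mathbf w_j$ at its true value, together with any $l-1$ further linearly independent true constraints on the first $s$ categories.

Put $\mu_j=1\{j\le s'\}-s'/k$ and $f_{ij}=\mu_j/(n\pi_j)$. Then $\widetilde f=0$, and $f\in\mathcal H$ because the design has an intercept. For centered $\mathbf a$, we have $\langle f,D\mathbf a\rangle=\sum_{j\le s'}\bar{\mathbf x}^\top\mathbf a_j$. Hence $f\in\mathcal V$.

In this example, $\mathcal H$ is the tensor product of the column space of $\mathbf X$ with the mean-zero subspace of $L^2(\pi)$. Therefore
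$$\kappa_{ij}=\mathbf x_i^\top(\mathbf X^\top\mathbf X)^{-1}\mathbf x_i\,(\pi_j^{-1}-1).$$
With $N=(2k-s')s'(1-s'/k)\ge3ks/8$, this gives
$$\langle f,\kappa\rangle=\frac dn\sum_j\frac{\mu_j}{\pi_j}=\frac{dN}{2n},\qquad \|f\|^2=\frac1n\sum_j\frac{\mu_j^2}{\pi_j}\le\frac Nn.$$
It follows that
$$\lambda_n=\frac14\|\Pi\kappa\|^2\ge\frac{\langle f,\kappa\rangle^2}{4\|f\|^2}\ge\frac{d^2N}{16n}\ge\frac3{128}\gamma_n\sqrt l.$$

Along a subsequence on which $\gamma_n$ has a finite positive limit, Theorem 3 applies with $\lambda_n/\sqrt l$ bounded away from zero. The rejection probability then has limit inferior greater than $\alpha$.

Along a subsequence on which $\gamma_n\to\infty$, we have $L=O(\lambda_n)$ and $\sqrt l=o(\lambda_n)$. Lemmas S4 and S2(d) give $T=l+\lambda_n\{1+o_p(1)\}$. The critical value is $l+O(\sqrt l)$, so the rejection probability tends to one. ∎
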